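# Trading Sub-queries for Size in Inductive Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract** A Boolean inductive query of dimension $d$ can be answered by $d$ calls to a version space solver, and by no smaller union of calls. We study the size of a plan that may use $\rho d$ calls, when the monotonic and anti-monotonic parts of each call are written as negation-free formulas. For polynomial-size queries over $n$ predicates, the worst-case plan size is $\rho^{\Theta(n/\rho)}$ throughout the range $(\log n)^{10}\le\rho\le n/(Cd)$, where $C$ is a constant. In particular, a query of dimension one can need $\Omega(n)$ calls in every plan of polynomial size. Secondly, to prove the lower bound we generalize alternating chains to chains of linear operators. Thirdly, we obtain tight trade-offs for negations. An explicit monotone function of logarithmic depth has depth $\Theta(tn/2^t)$ when only $t$ negation gates are allowed, for $10\log\log n\le t\le\log n$. It needs $\log n-O(1)$ negations in circuits of logarithmic depth and $\Omega(n)$ negations in formulas of polynomial size. All bounds are unconditional. They concern formula size and circuit depth, not the size of circuits of unrestricted depth.

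## 1 Introduction

An inductive query asks for all patterns that satisfy a constraint, such as being frequent in one data set and rare in another. When the constraint is the conjunction of a monotonic and an anti-monotonic condition, its solutions form a version space [16], and level-wise algorithms apply [6, 14]. De Raedt, Jaeger, Lee and Mannila [5] showed how to reduce arbitrary Boolean combinations of monotonic predicates to this case. They called the least number of version spaces needed the *dimension* of the query, characterized it by alternating chains, and gave a decomposition that attains it.

Their aim was a theory of query optimization for data mining. Their decomposition is optimal if every call to the solver has unit cost, but the sub-queries it produces can be exponentially longer than the query. They left a more quantitative optimization open. They also considered whether a more efficient rewriting could exist, and gave evidence against it by proving that recognizing dimension one is co-NP complete. That result leaves open whether every short query has a short plan with nearly the optimal number of calls.

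Here we determine what such plans cost. Every query of size $s$ and dimension $d$ over $n$ predicates can be rewritten into $\rho d$ calls of total size $s\,(2\rho)^{O(n/\rho)}$. Our main result is that this is optimal, up to the constant in the exponent, for $(\log n)^{10}\le\rho\le n/(Cd)$. The lower bound allows the results of the calls to be combined by arbitrary set operations. Already in dimension one, a plan of polynomial size may need $\Omega(n)$ calls, although $n+1$ calls of polynomial size suffice for every polynomial-size query.

The same question has a long history in circuit complexity, where one counts negations. Markov [15] and Fischer [7] showed that $\lceil\log(n+1)\rceil$ negation gates suffice for every function, at polynomial cost in size. How many are needed to compute a *monotone* function efficiently? Following [2, 11, 19], Kardeş [12] recently proved a lower bound of $\log n-(4+\varepsilon)\log\log n$ for a function in P. Sheshadri [20] obtained $\log n-2\log\log n-O(1)$. Both bounds hold for polynomial-size circuits of any depth.

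Both proofs use disjoint copies of a hard function. Each copy needs more than $\log n$ variables, so a loss of $\log\log n$ is inherent in this approach. Our construction reuses the same variables many times, and can force a new call after only a constant number of them have been switched on. For circuits of logarithmic depth, the setting of Rossman [19], this gives the optimal bound $\log n-O(1)$.

Section 2 defines plans and states the two main theorems. Section 3 gives the decomposition. Section 4 introduces operator chains, and Section 5 constructs the hard queries. Section 6 derives the results on negations, and Section 7 discusses related work and open problems.

## 2 Boolean Inductive Queries and Their Plans

### 2.1 Queries and Dimension

A *query* is a formula over $\wedge,\vee,\neg$ in monotonic predicates $\mathsf m_1,\dots,\mathsf m_n$, where $n\ge2$. Its *size* is its number of leaves, each of which is a predicate or a constant. A formula without negations is *positive*. Logarithms are binary.

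As in [5, Sections 1.4.2 and 1.5], we represent a pattern by the assignment $x\in\{0,1\}^n$ that records which predicates it satisfies. Assignments are ordered coordinatewise, and $|x|$ is the sum of the coordinates. A rewriting is valid for all pattern languages and data sets exactly when it is a propositional equivalence. Restricting to itemsets would not help, since frequency predicates on $n$ separate data sets realize every assignment.

**Definition 2.1** A set $I\subseteq\{0,1\}^n$ is *convex* if $x\le y\le z$ and $x,z\in I$ imply $y\in I$. The *dimension* $\dim(Q)$ is the least number of convex sets whose union is the solution set of $Q$.

**Theorem 2.2 ([5, Theorem 1.3.6])** For satisfiable $Q$, $\dim(Q)$ is the largest $j$ for which there is an *alternating chain* $x_1\le\dots\le x_{2j-1}$, that is, a chain on which $Q$ holds exactly at the odd positions.

### 2.2 Query Plans

**Definition 2.3** A *call* is a formula $M\wedge\neg M'$ with $M$ and $M'$ positive. A *plan* for $Q$ is a list of $k\ge1$ calls whose truth values determine the truth value of $Q$. It is a *union plan* if $Q$ is equivalent to the disjunction of its calls. The *size* of a plan is the total size of its $2k$ positive formulas.

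By De Morgan's laws, $\neg M'$ is a negation-free combination of anti-monotonic predicates. The form of a call therefore guarantees that its solutions are a version space. Union plans generalize the $\Theta_k$-normal forms of [5], in which both parts of every call must be in disjunctive normal form. In a general plan, combining the results is free of charge.

**Example 2.4** The query $(\mathsf m_1\wedge\mathsf m_2)\vee(\neg\mathsf m_1\wedge\mathsf m_2\wedge\mathsf m_3)$ suggests two calls. It has dimension one, and the single call with $M=\mathsf m_2\wedge(\mathsf m_1\vee\mathsf m_3)$ and $M'=\mathit{false}$ answers it. □

We address the following problem.

**Given** a query $Q$ of dimension $d$ and an integer $\rho\ge1$,

**Find** a smallest plan for $Q$ with at most $\rho d$ calls.

**Theorem 2.5** Let $Q$ have size $s$ and dimension at most $d$, and let $1\le d,\rho\le n$ be integers. Then $Q$ has a union plan with at most $\rho d$ mutually exclusive calls and size $s\,(2\rho)^{O(n/\rho)}$. Given $Q$, $d$ and $\rho$, the plan can be written down in time polynomial in this bound.

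**Theorem 2.6** There are constants $c,C>0$ and, for all sufficiently large $n$ and all $1\le d\le n$, queries $Q_{n,d}$ over $n$ predicates with the following properties.

1. $Q_{n,d}$ has depth $O(\log n)$, and hence size $n^{O(1)}$. Its value is computable from $d$ and $x$ in polynomial time. The query $Q_{n,1}$ defines a monotone function.
2. Let $\rho$ be an integer with $(\log n)^{10}\le\rho\le n/(Cd)$. Then $\dim(Q_{n,d})=d$, and every plan for $Q_{n,d}$ with at most $\rho d$ calls has size at least $\rho^{cn/\rho}$.

All implied constants are absolute. We write $\mathrm{Th}_a$ for the function that is true when at least $a$ of its arguments are true. By [1], there is a constant $c_0$ such that every $\mathrm{Th}_a$ with $\ell$ arguments has a positive formula of size at most $(2\ell)^{c_0}$, constructible in polynomial time.

## 3 Decomposition by Slabs

We cut $\{0,1\}^n$ into $\rho$ thin parts and decompose the query separately in each.

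**Definition 3.1** For $1\le w\le n$, a *slab of width $w$* is a set $\mathcal S=\{x\mid a\le|x|\le a+w\}$.

Since $(2n/w)^w\ge2n$, factors polynomial in $n$ can be absorbed into $(2n/w)^{O(w)}$.

The first lemma extends Berkowitz's theorem on a single level [4]. Kardeş [12, Lemma 5.1] proves a version for circuits, with the factor $n^{w+O(1)}$.

**Lemma 3.2** Let $f$ be a formula of size $s$ that is monotone on a slab $\mathcal S$ of width $w$. Then some positive formula of size $s\,(2n/w)^{O(w)}$ agrees with $f$ on $\mathcal S$.

**Proof:** Split the variables into blocks $B_1,\dots,B_w$ of size at most $2n/w$. The *profile* of $x$ lists its number of ones in each block. Let $u\le u'$ be profiles of points of $\mathcal S$. We construct a positive formula $H_{u,u'}$ that accepts every $x$ with profile $u$ and $f(x)=1$, and rejects every $y$ with profile $u'$ and $f(y)=0$.

If $u=u'$, push the negations of $f$ to the leaves, and replace each $\neg x_i$ by $\mathrm{Th}_{|u|}$ of the other $n-1$ variables. This does not change the value on inputs of weight $|u|$.

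Otherwise choose $j$ with $u'_j>u_j$, and obtain $u''$ from $u'$ by subtracting one in position $j$. Put
$$H_{u,u'}=\mathrm{Th}_{|B_j|-u_j}\bigl(H_{u,u''}|_{x_i=0}\ :\ i\in B_j\bigr).$$
On an input $x$ as above, the $|B_j|-u_j$ arguments with $x_i=0$ are true. On an input $y$ as above, the $u'_j$ arguments with $y_i=1$ are false. Indeed, clearing $y_i$ gives a point of $\mathcal S$ with profile $u''$ at which $f$ is still false. So $H_{u,u'}$ is as required. The recursion has depth at most $w$, so its size is at most $s(2n)^{c_0}(4n/w)^{c_0w}$.

Now take
$$\bigvee_u\Bigl(\bigwedge_j\mathrm{Th}_{u_j}(x_{B_j})\wedge\bigwedge_{u'\ge u}H_{u,u'}\Bigr).$$
A point of $\mathcal S$ at which $f$ is true satisfies the disjunct of its own profile. Suppose $f$ is false at a point of $\mathcal S$ with profile $u'$. Then the disjunct for $u$ fails by a threshold if $u\not\le u'$, and by $H_{u,u'}$ otherwise. There are at most $(3n/w)^w$ profiles, which gives the size bound. □

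For $x\in\mathcal S$, let $\mathrm{alt}(x)$ be the largest number of value changes in a sequence $0,Q(x_1),\dots,Q(x_r)$, where $x_1\le\dots\le x_r=x$ is a chain in $\mathcal S$.

**Lemma 3.3** If $Q$ has size $s$, then for each $j\ge1$ some formula of size $s\,(2n/w)^{O(w)}$ expresses $\mathrm{alt}(x)\ge j$ on $\mathcal S$.

**Proof:** Let $x^E$ be $x$ with the coordinates in $E$ cleared. For $F\subseteq E$, let $K_j(E,F)$ state that the coordinates in $E\setminus F$ can be restored one at a time so that $Q$ changes at least $j$ times between $x^E$ and $x^F$.

Put $r=|E\setminus F|$. The statement is constant if $j=0$ or $j>r$, and it has size $4s$ if $r=j=1$. Otherwise
$$K_j(E,F)=\bigvee_G\ \bigvee_{i=0}^{j}K_i(E,G)\wedge K_{j-i}(G,F),$$
where $F\subseteq G\subseteq E$ and $|G\setminus F|=\lfloor r/2\rfloor$. Passing from $\lceil r/2\rceil$ to $r$ multiplies the size by at most $2^{r+1}(r+1)$. Hence the size is $2^{O(r)}s$.

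On $\mathcal S$, the condition $\mathrm{alt}(x)\ge j$ is equivalent to
$$\bigvee_{|E|\le w}\mathrm{Th}_a(x^E)\wedge\Bigl(K_j(E,\emptyset)\vee\bigl(Q(x^E)\wedge K_{j-1}(E,\emptyset)\bigr)\Bigr).$$
There are $(2n/w)^{O(w)}$ sets $E$. □

**Proof of Theorem 2.5:** Let $w=\lceil n/\rho\rceil$, and partition the cube into at most $\rho$ slabs of width $w$. On each slab, $\mathrm{alt}$ is monotone and is odd exactly where $Q$ holds. By Theorem 2.2, its odd values are at most $2d-1$.

Lemmas 3.3 and 3.2 give positive formulas $F_j$ that express $\mathrm{alt}\ge j$ on the slab. The calls
$$(\mathrm{Th}_a\wedge F_{2j-1})\wedge\neg(\mathrm{Th}_{a+w+1}\vee F_{2j})\qquad(1\le j\le d)$$
partition the solutions in the slab. The size bound follows from $n/\rho\le w\le2n/\rho$. Every step of the construction is explicit. □

## 4 Operator Chains

An alternating chain forces many calls because each change of $Q$ must switch on one of the positive formulas of the plan. A query of small dimension has no long alternating chain. We therefore allow short alternating chains to be joined by linear operators that only approximately respect the order.

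All norms are Euclidean norms or the corresponding operator norms. A *contraction* is an operator of norm at most one.

**Definition 4.1** An *operator chain* for $Q$ with $N$ phases consists of

- a countable set $\Omega$ of states,
- maps $\pi_t^-,\pi_t^+:\Omega\to\{0,1\}^n$ with $\pi_t^-\le\pi_t^+$, for $0\le t<N$,
- contractions $A_1,\dots,A_{N-1}$ on $\ell^2(\Omega)$ and a unit vector $v_0$.

Put $v_t=A_tv_{t-1}$. The *strength* of the chain is $\|v_{N-1}\|$. For a formula $F$, let $\Pi_t^\pm[F]$ be the projection onto the states $\omega$ for which $\pi_t^\pm(\omega)$ satisfies $F$.

Call $\omega$ *good in phase $t$* if $Q$ changes its value at least $D$ times along some chain from $\pi_t^-(\omega)$ to $\pi_t^+(\omega)$. The operator chain has *$D$ changes per phase and error $\epsilon$* if

1. $\|\Pi_t^-[\neg\mathsf m_i]\,A_t\,\Pi_{t-1}^+[\mathsf m_i]\|\le\epsilon$ for all $i$ and all $t\ge1$, and
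2. for all $t$, the restriction of $v_t$ to the states that are not good in phase $t$ has norm at most $\epsilon$.

**Example 4.2** With a single state and $A_t=1$, error zero means that $\pi_0^-\le\pi_0^+\le\pi_1^-\le\cdots$ extends to an ordinary chain along which $Q$ changes at least $ND$ times. □

**Theorem 4.3** Suppose $Q$ has an operator chain with $N$ phases, $D$ changes per phase, error $\epsilon$ and strength $\gamma$. If a plan for $Q$ has size $S$ and $k<ND/2$ calls, then
$$\gamma\le2N(4k)^{c_0}S\,\epsilon.$$

**Proof:** Fix $t\ge1$ and put $\mathrm{leak}(F)=\|\Pi_t^-[\neg F]A_t\Pi_{t-1}^+[F]\|$. For $F=F_1\vee F_2$, split the right-hand projection into those for $F_1$ and for $F_2\wedge\neg F_1$. This writes the matrix for $F$ as a sum of submatrices of the matrices for $F_1$ and $F_2$. Thus $\mathrm{leak}(F)\le\mathrm{leak}(F_1)+\mathrm{leak}(F_2)$. For a conjunction, split the left-hand projection instead. Constants have leak zero, so
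$$\mathrm{leak}(F)\le\mathrm{size}(F)\,\epsilon\qquad\text{for every positive }F.\tag{1}$$

Let $M_1,\dots,M_{2k}$ be the positive formulas of the plan, and put $G_t=\mathrm{Th}_{tD}(M_1,\dots,M_{2k})$. Each $G_t$ is positive and has size at most $(4k)^{c_0}S$. Moreover, $G_0$ is always true and $G_N$ is always false.

Whenever $Q$ changes along a chain, some $M_j$ becomes true, and no $M_j$ ever becomes false. So if $\omega$ is good in phase $t$ and $\pi_t^-(\omega)$ satisfies $G_t$, then $\pi_t^+(\omega)$ satisfies $G_{t+1}$. With $r_t=\|\Pi_t^+[\neg G_{t+1}]v_t\|$, this gives
$$r_t\le\|\Pi_t^-[\neg G_t]v_t\|+\epsilon.$$

For $t=0$ the first term vanishes. For $t\ge1$, write
$$v_t=A_t\Pi_{t-1}^+[G_t]v_{t-1}+A_t\Pi_{t-1}^+[\neg G_t]v_{t-1}.$$
Using (1), $\|v_{t-1}\|\le1$ and $\|A_t\|\le1$, we obtain $r_t\le(4k)^{c_0}S\epsilon+r_{t-1}+\epsilon$. Finally, $r_{N-1}=\gamma$ because $G_N$ is false. □

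## 5 Queries without Small Plans

The states of our chain will be vectors of counters. A move raises the sum of the counters by $w$ and preserves their syndrome in an error-correcting code. The code makes it impossible to do this without decreasing a counter, so a monotone query can switch off the earlier phases. Nevertheless, a contraction can make such a move with an error exponentially small in $w$.

### 5.1 Counters and Codes

Let $n$ be sufficiently large and put $D=2d-1$. Let $p$ be the least prime with $p\ge n^3$, so that $p\le2n^3$. For an integer $b$, put
$$N=b^{10},\quad w=\Bigl\lfloor\frac n{200N}\Bigr\rfloor,\quad q=wb^5,\quad L=2b^5,\quad R=2bw,\quad\delta=b^{-w/4}.$$
Call $b$ *suitable* if $b\ge\log n$, $w\ge12$ and $ND\le n/5$. We only use suitable $b$. Then $b$ is large, $b\le n^{1/10}$, and $R\le q\le qL\le n$.

Given distinct non-zero $a_1,\dots,a_q\in\mathbb F_p$, the *syndrome* of $x\in\mathbb Z^q$ is
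$$\mathrm{syn}(x)=\Bigl(\sum_ix_ia_i^j\Bigr)_{j=1}^R\in\mathbb F_p^R.$$
We continue to write $|x|=\sum_ix_i$. Call $x$ *regular* if $x\ge0$ and $\sum_i\max(x_i-2L,0)\le bw$.

For $\sigma\in\mathbb F_p^R$ and an integer $\tau$, define a Boolean test on $z\in\{0,\dots,2L\}^q$. We put $g_{\sigma,\tau}(z)=0$ exactly if

- $|z|<\tau-bw$, or
- some $x\in\mathbb Z^q$ with $x\ge z$ has $\mathrm{syn}(x)=\sigma$ and $\tau<|x|\le\tau+bw$.

Both conditions are preserved when $z$ decreases, so $g_{\sigma,\tau}$ is monotone.

**Lemma 5.1**

(a) Let $x$ be regular with syndrome $\sigma$, and let $z_i=\min(x_i,2L)$. Then $g_{\sigma,\tau}(z)=1$ if $|x|=\tau$, and $g_{\sigma,\tau}(z)=0$ if $\tau<|x|\le\tau+bw$.

(b) For $0\le\tau\le2n$, the value $g_{\sigma,\tau}(z)$ can be computed from $a_1,\dots,a_q,\sigma,\tau,z$ in polynomial time, and by a circuit of depth $O(\log n)$.

**Proof:** Let $y\in\mathbb Z^q$ satisfy $y\ge0$ and $|y|\le R$, and let $(s_1,\dots,s_R)$ be its syndrome. With $E(Y)=\sum_{j=0}^RY^j/j!$ we have
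$$\prod_i(1-a_iX)^{y_i}\equiv E\Bigl(-\sum_{j=1}^Rs_jX^j/j\Bigr)\pmod{X^{R+1}}.\tag{2}$$
Over the rationals, with indeterminates $a_i$, this says that the exponential inverts the logarithm. All denominators are prime to $p$, so it also holds over $\mathbb F_p$. The left side has degree at most $R$, and $y_i$ is the multiplicity of its root $1/a_i$. Hence the syndrome determines $y$.

(a) The second claim holds by definition. For the first, regularity gives $|z|\ge\tau-bw$. Suppose $x'\ge z$ has syndrome $\sigma$ and $\tau<|x'|\le\tau+bw$. Then $x-z$ and $x'-z$ are non-negative, have sums at most $R$, and have the same syndrome. So $x=x'$, contradicting $|x|=\tau$.

(b) Assume $|z|\ge\tau-bw$. Compute the right side of (2), reduced modulo $X^{R+1}$, for the syndrome $\sigma-\mathrm{syn}(z)$. Let $y_i$ be the multiplicity of $1/a_i$ as a root of this polynomial. The only possible witness for $g_{\sigma,\tau}(z)=0$ is $x=z+y$, and we check it directly.

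Any function of $O(\log n)$ bits has depth $O(\log n)$. So does the sum of polynomially many integers of $O(\log n)$ bits [23], and therefore also such a sum in $\mathbb F_p$. Before reduction, the right side of (2) has degree at most $R^2<p$. We evaluate it at $R^2+1$ points and interpolate to get its coefficients. We then compute the Taylor coefficients of the reduced polynomial at each $1/a_i$, and locate the first non-zero one. Together with the final check, this is a constant number of stages, each of depth $O(\log n)$ and polynomial time. □

### 5.2 The Query

The first $2\lfloor n/4\rfloor$ predicates are grouped into pairs and form the *header*. A header is *proper* if exactly one predicate in each pair is true. It then encodes a bit string, which we read as a list of integers of $\lceil\log p\rceil$ bits each. A proper header is *valid* if this list begins with

- a suitable $b$,
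- distinct non-zero $a_1,\dots,a_q\in\mathbb F_p$,
- syndromes $\sigma_0,\dots,\sigma_9\in\mathbb F_p^R$ and integers $\tau_0,\dots,\tau_9\in[0,qL]$.

These data fit, because they take at most $2q\cdot4b=8wb^6\le\lfloor n/4\rfloor$ bits.

A valid header assigns the following roles to the other predicates. There are ten *registers*, each with $q$ *counters* of $2L$ predicates. We write $z_i^r$ for the number of true predicates in counter $i$ of register $r$. There are also $N$ groups of $D$ *flags*, and $u_t$ is the number of true flags in group $t$. This uses $40wN+ND\le2n/5$ predicates. The rest are ignored.

For $0\le t<N$ and $0\le r\le9$, let $t_r=\lfloor t/b^r\rfloor$, and put
$$\Gamma_t(z)=\bigwedge_{r=0}^9g_{\sigma_r,\ \tau_r+wt_r}(z^r).$$

**Definition 5.2** Define $\Phi:\{0,1\}^n\to\{0,\dots,D\}$ by the first applicable rule.

1. If both predicates of some header pair are false, then $\Phi=0$.
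2. If both predicates of some header pair are true, then $\Phi=D$.
3. If the header is not valid, then $\Phi=0$.
4. Otherwise $\Phi=\max_t u_t\,\Gamma_t(z)$.

The query $Q_{n,d}$ states that $\Phi$ is odd.

**Lemma 5.3** $Q_{n,d}$ has dimension at most $d$ and satisfies part 1 of Theorem 2.6.

**Proof:** For a fixed proper header, $\Phi$ is monotone. Strictly below a proper header rule 1 applies, and strictly above it rule 2 applies. The assignments governed by rule 1 form a down-set, and those governed by rule 2 form an up-set. So $\Phi$ is monotone.

The $d$ sets on which $\Phi$ equals $1,3,\dots,2d-1$ are therefore convex, and $Q_{n,1}=\Phi$ is monotone. The time and depth bounds follow from Lemma 5.1(b). For the depth bound, treat the at most $n$ values of $b$ in parallel, and use that in rule 4 we have $\Phi\ge j\ge1$ exactly if $\Gamma_t(z)=1$ and $u_t\ge j$ for some $t$. □

### 5.3 The Operator

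Write $\mathbf e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$. For $\theta\in(\mathbb R/\mathbb Z)^q$, let
$$\lambda(\theta)=\frac1q\sum_i\mathbf e(\theta_i).$$
For $h\in\mathbb F_p^R$, let $\theta^h$ be the point with coordinates $\theta_i^h=\frac1p\sum_{j=1}^Rh_ja_i^j$. The map $h\mapsto\theta^h$ is additive, and $\langle\theta^h,x\rangle=\langle h,\mathrm{syn}(x)\rangle/p$ modulo one.

We use Hoeffding's inequality [10] in the following form. The mean of $q$ independent variables in $[-1,1]$ exceeds its expectation by $\alpha$ with probability at most $\exp(-q\alpha^2/2)$. The same bound holds for falling short by $\alpha$.

**Lemma 5.4** There are distinct non-zero $a_1,\dots,a_q$ such that $|\lambda(\theta^h)|\le1/b$ for all $h\ne0$.

**Proof:** Choose the $a_i$ independently and uniformly from $\mathbb F_p$. They are distinct and non-zero except with probability at most $q^2/p\le1/n$.

Weil's bound [24] states that $|\sum_{a\in\mathbb F_p}\mathbf e(f(a)/p)|\le(\deg f-1)\sqrt p$ whenever $1\le\deg f<p$. So for $h\ne0$, the expectation of $\lambda(\theta^h)$ has modulus at most $R/\sqrt p\le1/(2b)$. Applying Hoeffding's inequality to the real and imaginary parts gives
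$$\Pr\bigl[|\lambda(\theta^h)|>1/b\bigr]\le4\exp(-wb^3/16).$$
There are at most $p^R\le\exp(8wb^2)$ choices of $h$, so the total failure probability is less than one. □

Fix such $a_i$. For every $\theta$ and every non-empty $J\subseteq\mathbb F_p^R$,
$$\sum_{h\in J}|\lambda(\theta+\theta^h)|^2\le1+\frac{|J|-1}b.\tag{3}$$
Indeed, $\lambda(\theta+\theta^h)$ is the inner product of the unit vectors $q^{-1/2}(\mathbf e(\theta_i))_i$ and $q^{-1/2}(\mathbf e(-\theta_i^h))_i$. The Gram matrix of the latter vectors, for $h\in J$, has unit diagonal and other entries of modulus at most $1/b$. Its norm is thus at most the right side of (3).

For $v\in\ell^2(\mathbb Z^q)$, let $\hat v(\theta)=\sum_xv(x)\mathbf e(\langle\theta,x\rangle)$. A bounded function $\mu$ defines an operator by $\hat v\mapsto\mu\hat v$, and is called its *multiplier*. The norm of this operator is at most $\sup|\mu|$. Its matrix entry from $x$ to $x+y$ is the Fourier coefficient $\int\mu(\theta)\mathbf e(-\langle\theta,y\rangle)\,d\theta$.

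The operator $T$ with multiplier $\lambda^w$ describes $w$ independent increments of uniformly chosen counters. With $\eta=4/\sqrt b$, let $A$ be the operator with multiplier
$$\mu(\theta)=\sum_{h\,:\,|\lambda(\theta+\theta^h)|\ge\eta}\lambda(\theta+\theta^h)^w.$$
The cutoff at $\eta$ is essential. Without it the sum would vanish, because no $w$ increments preserve the syndrome.

**Lemma 5.5**

(a) $A$ is a contraction.

(b) If the entry of $A$ from $x$ to $x'$ is non-zero, then $\mathrm{syn}(x')=\mathrm{syn}(x)$ and $|x'|=|x|+w$.

(c) For all $i$ and $j$, the submatrix of $A$ from $\{x\mid x_i\ge j\}$ to $\{x\mid x_i<j\}$ has norm at most $\delta$.

**Proof:** (a) Let $J$ be the set of indices in the sum for $\mu(\theta)$. We may assume it is non-empty. For $h\in J$ put $\xi_h=|\lambda(\theta+\theta^h)|^2\in[16/b,1]$. On this interval $\xi^2\le(b\xi-1)/(b-1)$, because $(\xi-1)((b-1)\xi-1)\le0$. Since $w\ge4$, inequality (3) gives
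$$|\mu(\theta)|\le\sum_{h\in J}\xi_h^2\le\frac{b\sum_h\xi_h-|J|}{b-1}\le1.$$

(b) We have $\mu(\theta+\theta^h)=\mu(\theta)$ for all $h$, and $\mu(\theta+(\alpha,\dots,\alpha))=\mathbf e(w\alpha)\mu(\theta)$ for all $\alpha$. So the Fourier coefficient at $y$ vanishes unless $\mathrm{syn}(y)=0$ and $|y|=w$.

(c) Put $\lambda_i(\theta)=\lambda(\theta)-\mathbf e(\theta_i)/q$. Define $\mu_i$ with the same summands as $\mu$, but sum over the $h$ with $|\lambda_i(\theta+\theta^h)|\ge\eta$. This condition does not involve $\theta_i$. With the other coordinates fixed, $\mu_i$ is therefore a polynomial in $\mathbf e(\theta_i)$, and its Fourier coefficients vanish whenever $y_i<0$. Hence the corresponding submatrix of the operator with multiplier $\mu_i$ is zero.

It remains to bound $|\mu-\mu_i|$. If $h$ occurs in only one of the two sums, then $|\lambda(\theta+\theta^h)|$ is within $1/q$ of $\eta$, and so lies in $[\eta/2,2\eta]$. By (3), there are at most $b$ such $h$. Thus
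$$|\mu-\mu_i|\le b\,(8/\sqrt b)^w\le b^{1-w/3}\le\delta,$$
since $b$ is large and $w\ge12$. □

We next need a vector that survives $N$ moves. Put $\psi(j)=\sqrt{2/L}\,\sin(\pi j/L)$ for $0\le j\le L$, and $\psi(j)=0$ otherwise. Then
$$\sum_j\psi(j)^2=1,\qquad\sum_j\psi(j)\psi(j+1)=\cos(\pi/L).$$
Let $v$ be the unit vector with $v(x)=\prod_i\psi(x_i)$.

**Lemma 5.6** For $0\le t\le N$ we have $\|A^tv\|\ge\exp(-3w)$, and the restriction of $A^tv$ to the irregular points has norm at most $\delta$.

**Proof:** The function $|\hat v|^2$ is a probability density. Under it the $\theta_i$ are independent, and $\mathbb E\,\mathbf e(\theta_i)=\cos(\pi/L)\ge1-1/b$.

First we compare $A$ with $T$. If $\mathrm{Re}\,\lambda(\theta)\ge1-2/b$, then (3) with $J=\{0,h\}$ gives $|\lambda(\theta+\theta^h)|^2\le5/b<\eta^2$ for every $h\ne0$. So $\mu(\theta)=\lambda(\theta)^w$ at such points. By Hoeffding's inequality, the other points have probability at most $\exp(-wb^3/2)$. Both multipliers have modulus at most one, and hence
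$$\|A^tv-T^tv\|\le2\exp(-wb^3/4).\tag{4}$$

Secondly, we use Jensen's inequality, the bound $\cos\alpha\ge\exp(-\alpha^2)$ on $[0,1]$, and $t\le L^2/4$. They give
$$\|T^tv\|=\bigl(\mathbb E|\lambda|^{2wt}\bigr)^{1/2}\ge\cos(\pi/L)^{wt}\ge\exp(-\pi^2w/4).$$
Together with (4), this proves the first claim.

Thirdly, let $B_i$ count how often counter $i$ is chosen in $wt$ independent uniform choices. Then
$$(T^tv)(x)^2=\bigl(\mathbb E\,v(x-B)\bigr)^2\le\mathbb E\,v(x-B)^2.$$
So the squared norm of $T^tv$ on the irregular points is at most the probability that $X+B$ is irregular, where $X$ is independent of $B$ and has distribution $v^2$.

Since $0\le X_i\le L$, this event requires a set $I$ with $\sum_{i\in I}B_i\ge L|I|+bw$. We have
$$\mathbb E\,2^{\sum_{i\in I}B_i}=(1+|I|/q)^{wt}\le\exp(L|I|/2).$$
By Markov's inequality and a union bound over $I$, the probability is at most
$$2^{-bw}\bigl(1+2^{-L}\exp(L/2)\bigr)^q\le2^{1-bw}.$$
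The last step uses $q\le n\le2^b$ and $L=2b^5$. By (4), the norm in the second claim is at most $2^{(1-bw)/2}+2\exp(-wb^3/4)\le\delta$. □

### 5.4 The Chain

One register distinguishes only $b$ consecutive phases. The ten registers therefore move at different speeds, like the digits of a clock.

**Theorem 5.7** For every suitable $b$, the query $Q_{n,d}$ has an operator chain with $N$ phases, $D$ changes per phase, error $10\delta$, and strength at least $\exp(-30w)$.

**Proof:** A state is a tuple $\omega=(x^0,\dots,x^9)$ of points of $\mathbb Z^q$. The operator $A_t$ acts as $A$ on each $x^r$ for which $b^r$ divides $t$, and as the identity on the others. It is a contraction by Lemma 5.5(a). With $v_0=v^{\otimes10}$ we get
$$v_t=\bigotimes_{r=0}^9A^{t_r}v.$$
Lemma 5.6 gives the bound on the strength.

The assignment $\pi_t^-(\omega)$ is defined as follows.

- The header encodes $b$, the $a_i$ of Lemma 5.4, $\sigma_r=\mathrm{syn}(x^r)$ and $\tau_r=|x^r|-wt_r$, padded with zeros. A value of $\tau_r$ outside $[0,qL]$ is replaced by $0$.
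- For $1\le j\le2L$, predicate $j$ of counter $i$ in register $r$ is true exactly if $x_i^r\ge j$.
- The flags of the groups $t'<t$ are true, and all other flags are false.

The assignment $\pi_t^+(\omega)$ is the same, except that the flags of group $t$ are also true.

We check condition 1 of Definition 4.1. Each flag has the same constant value under $\pi_{t-1}^+$ and $\pi_t^-$, so its leak is zero. By Lemma 5.5(b), every non-zero entry of $A_t$ preserves the header, so the header predicates also have leak zero. A counter predicate has leak at most $\delta$ by Lemma 5.5(c), since the other tensor factors are contractions.

For condition 2, let $\omega$ lie in the support of $v_t$. Since $v$ is supported on $[0,L]^q$, Lemma 5.5(b) gives $|x^r|-wt_r\in[0,qL]$. Thus no $\tau_r$ was replaced.

Suppose all ten $x^r$ are regular. By Lemma 5.1(a), $\Gamma_t(z)=1$. For $t'<t$, let $r$ be the highest position in which the base-$b$ expansions of $t'$ and $t$ differ. Then $1\le t_r-t'_r<b$, so $|x^r|$ exceeds $\tau_r+wt'_r$ by an amount between $w$ and $bw$. By Lemma 5.1(a) again, $\Gamma_{t'}(z)=0$. For $t'>t$ we have $u_{t'}=0$.

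Hence $\Phi=u_t$ while the flags of group $t$ are switched on one at a time. The query changes its value $D$ times, and $\omega$ is good. By Lemma 5.6, the restriction of $v_t$ to the states with an irregular register has norm at most $10\delta$. □

**Proof of Theorem 2.6:** Part 1 is Lemma 5.3. For part 2, let $c=1/160000$ and $C=(c_0+3)/c$. Given $\rho$, take $b=\lceil(3\rho)^{1/10}\rceil$. For large $n$,
$$b\ge\log n,\qquad3\rho\le N\le4\rho,\qquad w\ge\frac n{1600\rho}\ge12,\qquad ND\le8\rho d\le\frac n5.$$
So $b$ is suitable.

The proof of Theorem 5.7 exhibits a chain on which $\Phi$ takes the values $1,\dots,2d-1$. By Theorem 2.2 and Lemma 5.3, the dimension is exactly $d$.

Let a plan have $k\le\rho d$ calls and size $S$. Then $2k<3\rho d\le ND$, so Theorems 4.3 and 5.7 give
$$S\ge\frac{\exp(-30w)\,b^{w/4}}{20N(4k)^{c_0}}\ge\frac{b^{w/5}}{n^{c_0+2}}\ge\frac{\rho^{2cn/\rho}}{n^{c_0+2}}.$$
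The function $\rho^{1/\rho}$ decreases for $\rho\ge3$. Hence $\rho^{cn/\rho}\ge(n/C)^{c_0+3}\ge n^{c_0+2}$, and $S\ge\rho^{cn/\rho}$ follows. □

## 6 Negations

We now read the case of dimension one as a statement about monotone Boolean functions. Let $f_n$ be the function defined by $Q_{n,1}$. Circuits have binary AND and OR gates and unary NOT gates.

**Theorem 6.1** The monotone functions $f_n$ are computable in polynomial time and in depth $O(\log n)$. For large $n$ they satisfy the following.

(a) For $(\log n)^{10}\le k\le n$, the least size of a formula for $f_n$ with at most $k$ negations is $k^{\Theta(n/k)}$.

(b) For $10\log\log n\le t\le\log n$, the least depth of a circuit for $f_n$ with at most $t$ NOT gates is $\Theta(tn/2^t)$.

The upper bounds hold for every monotone function of depth $O(\log n)$.

**Proof:** The function $f_n$ depends on every header predicate. So every formula for it has size at least $n/5$, and every circuit has depth at least $\log(n/5)$. This proves the lower bounds when $6k>n/C$ or $2^{t+1}>n/C$, respectively. In the remaining cases we turn the formula or circuit into a plan, treating each positive formula $M$ as the call $M\wedge\neg\mathit{false}$.

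(a) We use a decomposition like that of Guo and Komargodski [9]. In a formula of size $S$, mark every negation and every binary gate both of whose arguments contain a negation. Starting at the root or at an argument of a marked gate, descend until a leaf or a marked gate is reached. This gives at most $3k$ positive pieces.

Each piece has at most one *hole*, that is, a place where it ends at a marked gate. Otherwise the lowest common ancestor of two holes would itself be marked. Filling each hole with each of the two constants gives at most $6k$ positive formulas of size at most $S$, and their values determine $f_n$.

Theorem 2.6 with $\rho=6k$ yields $12kS\ge(6k)^{cn/(6k)}$. Since $12k\le S$, the lower bound follows. The upper bound is Theorem 2.5 with $d=1$ and $\rho=k$.

(b) As in [2], order the NOT gates of a circuit of depth $\Delta$ topologically. For each $j$ and each assignment of constants to the outputs of the first $j$ NOT gates, consider the input of the next NOT gate, or the circuit output if none is left. It is computed by a positive formula of size at most $2^\Delta$.

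There are fewer than $\rho=2^{t+1}$ such formulas, and their values determine $f_n$. Since $\rho\le2^\Delta$, the plan has size at most $2^{2\Delta+1}$. Theorem 2.6 gives $2\Delta+1\ge c(t+1)n/2^{t+1}$.

For the upper bound, we follow the scheme of [12, Theorem 5.2]. Partition the cube into at most $2^t$ slabs of width $\lceil n/2^t\rceil$, and apply Lemma 3.2 to each. A positive formula of size $S$ has a positive equivalent of depth $O(\log S)$ [22], so each slab is handled in depth $O(tn/2^t)$.

To select the slab containing the input, we need at most $2^t-1$ thresholds and their negations. By [3], any $2^t-1$ bits can be negated together with $t$ NOT gates in depth $O(t)$. □

Allowing fewer negations cannot reduce size or depth, so we obtain the following.

**Corollary 6.2** Formulas of polynomial size for $f_n$ have $\Omega(n)$ negations. Circuits of depth $O(\log n)$ for $f_n$ have at least $\log n-O(1)$ NOT gates. The constants depend on those in the assumed size and depth bounds.

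We can also say how far Berkowitz's theorem extends for formulas. By Lemma 3.2, on slabs of constant width negations save at most a polynomial factor. This fails for every width that tends to infinity.

**Corollary 6.3** There is a constant $w_0$ such that, for large $n$ and $w_0\le w\le n/(\log n)^{10}$, some slab of width $w$ has the following property. Every positive formula that agrees with $f_n$ on it has size $(n/w)^{\Omega(w)}$.

**Proof:** Suppose size $S$ suffices on every slab of width $w$. Then $f_n$ has a plan with at most $\rho=\lceil n/w\rceil$ calls and size at most $\rho(S+2(2n)^{c_0})$. By Theorem 2.6, this size is at least $(n/w)^{cw/2}$. For large enough $w_0$ the polynomial terms are absorbed. □

## 7 Conclusions

We have determined, up to a constant in the exponent, the worst-case size of plans that exceed the dimension by a factor $\rho$, for $(\log n)^{10}\le\rho\le n/(Cd)$. In this range no rewriting method improves the order of the exponent obtained by cutting the assignments into slabs. The dimension measures the number of calls only as long as the size of the sub-queries is ignored.

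Several parts of the argument build on earlier work. Alternating chains and the decomposition they induce come from [5], and are closely related to Markov's analysis of negations [15]. Kardeş [12] used slabs to save any constant number of negations below Fischer's bound. Corollary 6.2 shows that in logarithmic depth no unbounded saving is possible. Sheshadri [20] uses a sequence of distributions that small monotone circuits must treat as a chain, and credits the underlying reduction to Cruz. Operator chains are a signed analogue of that idea.

Subadditive matrix measures for formula size go back to Razborov [18]. Rank was used in this way for strongly exponential monotone bounds in [17], and the spectral norm was used for general formulas in [13]. Codes based on power sums and symmetric functions are due to Varshamov [21] and to Graham and Sloane [8]. Inequality (3) is the usual argument behind the Johnson bound. The new ingredients are the contraction of Lemma 5.5 and its iteration on the same variables.

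Three questions remain. The first concerns $\rho<(\log n)^{10}$, where our bounds determine the exponent only up to a polylogarithmic factor. The second concerns plans that share common subexpressions, that is, plans written as circuits. Inequality (1) counts leaves and does not cover them, so we do not show that polynomial-size circuits of unrestricted depth need $\log n-O(1)$ negations. The third is which classes of queries arising in data mining admit plans that are both small and close to optimal.

## References

1. M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19, 1983.
2. K. Amano and A. Maruoka. A superpolynomial lower bound for a circuit computing the clique function with at most $(1/6)\log\log n$ negation gates. *SIAM Journal on Computing*, 35(1):201–216, 2005.
3. R. Beals, T. Nishino, and K. Tanaka. On the complexity of negation-limited Boolean networks. *SIAM Journal on Computing*, 27(5):1334–1347, 1998.
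4. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
5. L. De Raedt, M. Jaeger, S. D. Lee, and H. Mannila. A theory of inductive query answering. In *Inductive Databases and Constraint-Based Data Mining*. Springer, 2010.
6. L. De Raedt and S. Kramer. The levelwise version space algorithm and its application to molecular fragment finding. In *Proceedings of IJCAI*, 2001.
7. M. J. Fischer. The complexity of negation-limited networks: a brief survey. In *Automata Theory and Formal Languages*, LNCS 33, pages 71–82. Springer, 1975.
8. R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 26(1):37–43, 1980.
9. S. Guo and I. Komargodski. Negation-limited formulas. *Theoretical Computer Science*, 660:75–85, 2017.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
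11. S. Jukna. On the minimum number of negations leading to super-polynomial savings. *Information Processing Letters*, 89(2):71–74, 2004.
12. G. Kardeş. Nearly optimal negation bounds for monotone Boolean functions. arXiv:2612.00464, 2026.
13. S. Laplante, T. Lee, and M. Szegedy. The quantum adversary method and classical formula size lower bounds. *Computational Complexity*, 15:163–196, 2006.
14. H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery*, 1(3):241–258, 1997.
15. A. A. Markov. On the inversion complexity of a system of functions. *Journal of the ACM*, 5(4):331–334, 1958.
16. T. M. Mitchell. Generalization as search. *Artificial Intelligence*, 18(2):203–226, 1982.
17. T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. In *Proceedings of STOC*, pages 1246–1255, 2017.
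18. A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10:81–93, 1990.
19. B. Rossman. Correlation bounds against monotone $\mathrm{NC}^1$. In *Proceedings of CCC*, 2015.
20. K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.
21. R. R. Varshamov. A class of codes for asymmetric channels and a problem from the additive theory of numbers. *IEEE Transactions on Information Theory*, 19(1):92–95, 1973.
22. I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. *Information Processing Letters*, 16:41–42, 1983.
23. I. Wegener. *The Complexity of Boolean Functions*. Wiley-Teubner, 1987.
24. A. Weil. On some exponential sums. *Proceedings of the National Academy of Sciences*, 34:204–207, 1948.
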